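# How Long Should an Upgrade Offer Wait: Tight Regret Bounds from Booking to Check-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the timing of paid upgrades in the online upgrading model of Jaillet, Podimata, Vakhutinsky and Zhou. Requests for $n$ ordered resource types arrive over $T$ periods, and each must be accepted or rejected on arrival. We let the upgrade offer wait within a window of $D$ periods, so that $D=1$ means offering at booking and $D=T$ allows offering at check-in.

We determine the optimal regret for every window. With equal arrival rates, its worst case over the resource availabilities is $\Theta\big(n\log T+n^2\varphi(D/T)\log T\big)$, where $\varphi(x)=\log(1/x)-1+x$. The regret is therefore $\Theta(n\log T)$ at check-in, and the square of that, $\Theta(n^2\log^2T)$, at booking. One algorithm attains these rates without any nondegeneracy assumption.

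## 1. Introduction

In online resource allocation with upgrades, a *supplier* holds resources of increasing quality and serves *requesters* one at a time. A requester who books one type may be invited to pay a fee and move to the next. Hotels and airlines use such offers to fill premium inventory. Jaillet et al. (2024) model this practice and design dynamic fees, for which they state an $O(n\log T)$ regret bound.

In their model, the offer is made at the moment of booking. A supplier does have to confirm a booking at once, but the offer could be sent a week later or made at the front desk. Waiting reveals demand for the premium resources. With many types it reveals more, because every upgrade frees a unit that can itself be sold as an upgrade. We ask how much revenue this information is worth, and how long the supplier must wait to collect it.

### 1.1. Our Contributions and Techniques

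**Model.** We add an *offer window* $D$ to the model of Jaillet et al. (2024). Acceptance remains immediate and irrevocable. Following them, we measure regret against a hybrid benchmark that knows the arrivals but not the responses to offers.

**Optimal Regret for Every Window.** Let $\varphi(x)=\log(1/x)-1+x$.

**Theorem 1 (Informal).** *Suppose that arrival rates are equal, and that adjacent prices differ by one and the acceptance likelihood is linear in the fee. For $T\ge T_0(n)$, the optimal regret has the following order, up to absolute constants.*

| Availabilities | Booking ($D=1$) | Window $D$ | Check-in ($D=T$) |
|---|---|---|---|
| Worst case | $n^2\log^2T$ | $n\log T+n^2\varphi(D/T)\log T$ | $n\log T$ |
| Throughout an explicit open set | $n^2\log T$ | $n\log T+n^2\varphi(D/T)$ | $n\log T$ |

The upper bounds extend to arbitrary rates and prices, and to smooth concave fee revenue. The table has three consequences.

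First, short delays help little. A window of $T^{0.99}$ leaves the order of the regret unchanged, and the worst case falls to the check-in rate only when $T-D=O(T/\sqrt n)$.

Second, the gap does not depend on the benchmark. In the worst case, the best check-in policy earns $\Theta(n^2\log^2T)$ more than the best booking-time policy.

Third, an $O(n\log T)$ bound for booking-time offers cannot hold uniformly in the availabilities, even for $n=2$. It cannot hold uniformly in $n$ either, even on an open set of availabilities. The constant in the bound of Jaillet et al. (2024) must therefore depend on both.

**Techniques.** The two terms have different sources. Randomness in responses can be corrected within each adjacent pair of types, at a cost of $\log T$ per pair. Randomness in arrivals travels along chains of upgrades, so a pair may have to absorb the fluctuations of all higher types using only a $1/n$ share of the requests. Moreover, upgrades cannot be undone, which forces a safety buffer and costs a second logarithm.

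Our algorithm, DeferUp, forecasts the final allocation and steers each pair toward it. Its analysis rests on a stability lemma whose constant is independent of $n$ and of the availabilities. The lower bounds combine a change of measure with one inequality that adds up losses across time scales.

### 1.2. Related Work

**Price-based Revenue Management.** Fluid benchmarks go back to Gallego and van Ryzin (1994). Jasin (2014) obtained logarithmic regret by self-adjusting prices, and Ao et al. (2026) allow nonunique dual prices. Wang and Wang (2022) showed that a logarithmic gap to the fluid value is unavoidable for one resource. Our $n\log T$ term is this known effect, once per pair.

**Regret under Degeneracy.** Finitely many values permit constant regret (Arlotto and Gurvich 2019, Vera and Banerjee 2021), and we borrow the one-half acceptance threshold from these papers. For continuous values with gaps in their support, Besbes et al. (2024) and Jiang et al. (2025) obtain $O(\log^2T)$ by rounding decisions near a boundary. Our buffer rule adapts their idea. Zhang (2026) proved a matching lower bound for the multi-secretary problem using Bellman certificates. A companion result there shifts the capacity by order $\sqrt{T\log T}$, as we do. That work concerns one resource, immediate decisions, and a benchmark that sees all values. We use a different argument and obtain the joint dependence on $n$, $T$ and $D$.

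**Delayed Decisions.** Xie et al. (2025) show that regret decays exponentially in the delay when there are finitely many request types. With continuous values and nondegeneracy, Xu et al. (2024) obtain $O(\log K)$ regret with $K$ batches, and a matching bound for one resource. This is the closest analogue of the $\varphi(D/T)$ term in our second row. Both papers delay the acceptance decision itself, which we keep immediate.

**Upgrading Models.** Shumsky and Zhang (2009) study free one-step upgrades, and Gallego and Stefanescu (2009) consider paid upsells. Yılmaz et al. (2017) and Cui et al. (2018) analyze standby upgrades, which are priced early and fulfilled late. Çakanyıldırım, Özer and Zhang characterize optimal upgrade policies between booking and check-in for two products. We know of no earlier regret bound in terms of the timing of offers.

## 2. Model

There are $n\ge2$ resource types, with integer availabilities $c_i\ge0$ and prices $0<r_1<\dots<r_n$. The arrivals $J=(J_1,\dots,J_T)$ are independent. Each is a type $i$ request with probability $\lambda_i>0$, and no request with probability $1-\sum_i\lambda_i$. Let $\Lambda_i$ be the total number of type $i$ requests.

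The supplier accepts or rejects each request on arrival. An accepted type $i$ requester pays $r_i$ and receives one *offer*, described by its acceptance probability $v\in[0,1]$. With probability $v$, she pays a fee $p_i(v)$ and takes a type $i+1$ unit. Otherwise she takes a type $i$ unit. We write $B$ for the indicator of an upgrade, and generate it with fresh randomness independent of $J$. The choice $v=0$ amounts to offering nothing, and is the only choice for type $n$. The choice $v=1$ is a free upgrade. Availabilities must be respected almost surely.

With **offer window** $D\in\{1,\dots,T\}$, a request accepted in period $s$ must receive its offer by the end of period $\min\{s+D-1,T\}$. Offers may be made one after another in any order, and each response is seen immediately.

### 2.1. Model Assumptions and Notations

For $i<n$, the function $p_i$ is known, continuous and decreasing on $[0,1]$, with $p_i(1)=0$ and $p_i(0)\le r_{i+1}-r_i$. It does not depend on when the offer is made. The fee revenue $R_i(v)=vp_i(v)$ is twice continuously differentiable, with $-\kappa\le R_i''\le0$. These conditions are stronger than those stated by Jaillet et al. (2024), who ask for quasi-concavity and allow the largest fee to have a positive acceptance probability.

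We set $R_n=0$, $L=r_n+\kappa$ and $\lambda_{\min}=\min_i\lambda_i$. The letter $C$ denotes absolute constants. Since $\varphi(x)=\int_x^1\frac{1-s}{s}\,ds$,
$$\tfrac12(1-x)^2\le\varphi(x)\le\min\Big\{\tfrac{(1-x)^2}{2x},\ \log\tfrac1x\Big\}.\tag{1}$$

## 3. Algorithm for Any Offer Window

We define the benchmark and state its stability property in Section 3.1. We then present and analyze the algorithm in Section 3.2.

### 3.1. Benchmark Revenue Upper Bound

If $x$ type $i$ requesters stay and $z$ upgrade under a common fee, they generate
$$h_i(x,z)=(x+z)\Big(r_i+R_i\big(\tfrac z{x+z}\big)\Big),\qquad h_i(0,0)=0.$$
This function is concave and positively homogeneous. With $v=z/(x+z)$, its partial derivatives are $r_i+R_i(v)-vR_i'(v)$ and $r_i+A_i(v)$, where $A_i(v)=R_i(v)+(1-v)R_i'(v)$. Differentiating in $v$ shows, for $i<n$, that
$$0\le R_i(v)-vR_i'(v)\le\kappa/2,\qquad A_i\text{ is nonincreasing from }p_i(0)\text{ to }0.\tag{2}$$
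Hence $h_i$ is nondecreasing and $L$-Lipschitz in each argument.

For a demand vector $d\ge0$, and with $z_0=z_n=0$, define
$$\Phi(d)=\max\Big\{\sum_ih_i(x_i,z_i):\ x,z\ge0,\ \ x_i+z_i\le d_i,\ \ x_i+z_{i-1}\le c_i\Big\}.\tag{HP}$$
For $n=2$ and $\Lambda_2\le c_2$, $\Phi(\Lambda)$ is the value of the hybrid program of Jaillet et al. (2024). The regret of a policy with revenue $W$ is $\mathrm{Reg}=\mathbb E[\Phi(\Lambda)-W]$.

**Proposition 1.** *For every window and every policy, $\mathbb E[W\mid J]\le\Phi(\Lambda)$.*

*Proof of Proposition 1.* Condition on $J$. Let $x_i$ and $z_i$ be the expected sums of $1-v$ and of $v$ over type $i$ offers. They equal the expected numbers of stays and upgrades, so they are feasible in (HP). An offer yields expected revenue $h_i(1-v,v)$, including the price. Superadditivity of $h_i$ and Jensen's inequality give the claim. ∎

We measure changes in demand by the norm $\|d\|=\max_i|d_1+\dots+d_i|$.

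**Lemma 1 (Stability).** *One can choose an optimal solution $(x(d),z(d))$ of (HP) for each $d$ so that, for all $d,d'$ and $i$,*
$$|z_i(d)-z_i(d')|\le4\|d-d'\|,\qquad|x_i(d)-x_i(d')|\le6\|d-d'\|.$$

The proof is in Appendix A. We call this solution the *plan* for $d$. We call the availabilities *$\eta$-interior* if $x_i(\lambda T),z_i(\lambda T)\ge\eta T$ for all $i<n$, where $\eta>0$.

### 3.2. Algorithm Description and Regret Analysis

**Theorem 2.** *DeferUp is feasible for every instance and window.*

*(a) For all availabilities,*
$$\mathrm{Reg}\le C\kappa\Big(n\log T+\varphi(D/T)\log T\sum_{i<n}\frac1{\lambda_i}\Big)+\frac{CL}{\lambda_{\min}^2}\log\frac1{\lambda_{\min}}.$$

*(b) For $\eta$-interior availabilities, with $K$ depending only on $\eta$, $\lambda$ and $L$,*
$$\mathrm{Reg}\le C\kappa\Big(n\log T+\varphi(D/T)\sum_{i<n}\frac1{\lambda_i}\Big)+K.$$

We count time backward: at *time $t$*, the first $T-t$ arrivals have been seen. The forecast $d^t$ is the vector of request counts so far plus $\lambda t$, so $d^T=\lambda T$ and $d^0=\Lambda$. Let $(x^t,z^t)$ be its plan, and let $y^t=x^t+z^t$. Put
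$$\theta_t=\sqrt{2t\log t},\qquad\beta_t=12\theta_t.$$
Let $t_0\ge2$ be the least integer such that $\beta_t\le\lambda_{\min}t/9$ for all $t\ge t_0$. Then $t_0\le C\lambda_{\min}^{-2}\log(1/\lambda_{\min})$.

> **Algorithm DeferUp.** Booking starts open. At each time $t=T-1,\dots,0$:
>
> 1. **Closing.** If booking is open, close it when $t<t_0$ or when $\|d^t-d^s\|>\theta_s$ for some $s>t$. On closing, set $\tau=t+1$ and fix the *targets* $\bar x=\lfloor x^\tau\rfloor$, $\bar z=\lfloor z^\tau\rfloor$ and $\bar y=\bar x+\bar z$.
> 2. **Acceptance.** Accept an arriving type $i$ request if and only if booking is open and $y_i^t$ exceeds the number of earlier type $i$ acceptances by at least $\lambda_it/2$.
> 3. **Offers.** Serve the requests whose windows end now, in booking order. For type $n$ use $v=0$. For type $i<n$, suppose $x$ such requesters have stayed and $z$ have upgraded so far.
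>    - If booking is open, let $\xi=x_i^t-x$ and $\zeta=z_i^t-z$. Use $v=0$ if $\zeta\le\beta_t$. Otherwise use $v=1$ if $\xi\le\beta_t$. Otherwise use $v=\zeta/(\xi+\zeta)$.
>    - If booking is closed, use $v=(\bar z_i-z)/(\bar y_i-x-z)$.

The time $\tau$, the targets and all acceptance decisions depend only on $J$. By construction, $\|d^t-d^\tau\|\le\theta_t$ whenever booking is open at time $t$. At such times, Lemma 1 gives
$$|x_i^t-\bar x_i|,\quad|z_i^t-\bar z_i|,\quad|y_i^t-\bar y_i|,\quad|(d_i^t-y_i^t)-(d_i^\tau-y_i^\tau)|\ \le\ \beta_t.\tag{3}$$

We first show that booking closes late and that the acceptances nearly fill the targets.

**Lemma 2.** $\mathbb E[\tau]\le t_0+n$.

*Proof of Lemma 2.* If $\tau>t_0$, then $\max_{t<s}\|d^t-d^s\|>\theta_s$ for some $s\ge\tau$. Each of the $n$ partial sums of $d^t$ has independent centered Bernoulli increments. By Hoeffding's maximal inequality, this event has probability at most $2ns^{-4}$ for a given $s$. Thus $\mathbb E[\tau]\le t_0+\sum_{s>t_0}2ns^{-3}\le t_0+n$. ∎

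**Lemma 3.** *If the $k$-th accepted type $i$ request arrives at time $t$, then $\bar y_i-(k-1)\ge\lambda_it/4$. The total number $Y_i$ of type $i$ acceptances satisfies $\bar y_i-\lambda_i\tau\le Y_i\le\bar y_i$.*

*Proof of Lemma 3.* Step 2 and (3) give $\bar y_i-(k-1)\ge\lambda_it/2-\beta_t\ge\lambda_it/4>0$. In particular, $Y_i\le\bar y_i$.

Let $\rho$ count the type $i$ rejections made while booking is open. If the last one occurs at time $t$, Step 2 gives $d_i^t-y_i^t>\rho+\lambda_it/2$. By (3), $d_i^\tau-y_i^\tau\ge\rho$, and this also holds if $\rho=0$. Hence $Y_i=d_i^\tau-\lambda_i\tau-\rho\ge y_i^\tau-\lambda_i\tau$. ∎

Next we study the offers. Just before a type $i<n$ offer, define the *residual targets* $\bar\xi=\bar x_i-x$ and $\bar\zeta=\bar z_i-z$. Put $m=\bar\xi+\bar\zeta$ and $\nu=\bar\zeta/m$. If the request arrived at time $t$, Lemma 3 gives
$$m\ge\lambda_it/4>2\beta_t.\tag{4}$$
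If booking is still open at its offer, that offer is made at time $t'=t-D+1$, where $t_0\le t'\le t$.

**Lemma 4.** *The residual targets never become negative. After closing, $v=\nu$. Before closing, $|v-\nu|\le2\beta_{t'}/m$.*

*Proof of Lemma 4.* We use induction over the offers. After closing, $v=\nu$ gives probability zero to an outcome whose residual target is zero.

Before closing, suppose $v=0$. Then (3) gives $\bar\zeta\le2\beta_{t'}$, so $\nu\le2\beta_{t'}/m$, and (4) gives $\bar\xi\ge1$. The case $v=1$ is symmetric. In the remaining case, both residual targets are positive integers by (3). Since $(1-v)\zeta=v\xi$,
$$m(\nu-v)=(1-v)(\bar\zeta-\zeta)-v(\bar\xi-\xi),\tag{5}$$
which is at most $\beta_{t'}$ in absolute value. ∎

Because $\bar x_i+\bar z_{i-1}\le c_i$, Lemmas 3 and 4 prove feasibility. It remains to add up the losses.

*Proof of Theorem 2(a).* Condition on $J$, and use the potential $mR_i(\nu)$ for type $i<n$. An offer changes $m$ to $m-1$, and $\nu$ to $\nu'=\nu+(\nu-B)/(m-1)$. Expand $R_i(v)$ and $R_i(\nu')$ around $\nu$. Given the past, $B$ has mean $v$, so the linear terms cancel and
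$$mR_i(\nu)-R_i(v)-(m-1)\mathbb E[R_i(\nu')]\le\frac\kappa2\Big((v-\nu)^2+\frac1{m-1}\Big).$$

Sum over the type $i$ offers, whose values of $m$ are distinct integers in $[2,T]$. The final potential is at most $(\bar y_i-Y_i)\max R_i$. Adding the prices and using Lemma 3, the expected revenue from type $i$ is at least
$$h_i(\bar x_i,\bar z_i)-L\lambda_i\tau-\frac\kappa2\Big(1+\log T+\mathbb E\Big[\sum_{\text{type }i}(v-\nu)^2\,\Big|\,J\Big]\Big).$$
For type $n$, the same holds without the last term.

The Lipschitz property gives $\sum_ih_i(\bar x_i,\bar z_i)\ge\Phi(d^\tau)-2nL$. It also gives $\Phi(d^\tau)\ge\Phi(\Lambda)-L\tau$, since $\sum_i(\Lambda_i-d_i^\tau)^+\le\tau$. By Lemma 2,
$$\mathrm{Reg}\le CL(t_0+n)+\frac\kappa2\,n\log T+\frac\kappa2\sum_{i<n}\mathbb E\sum_{\text{type }i}(v-\nu)^2.\tag{6}$$

A type $i$ request arrives at time $t$ with probability $\lambda_i$. By Lemma 4 and (4), its offer has $(v-\nu)^2\le Ct'\log T/(\lambda_it)^2$, and this error is zero unless $t'\ge2$. Finally,
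$$\sum_{t=D+1}^{T-1}\frac{t-D+1}{t^2}\le8\int_D^T\frac{s-D}{s^2}\,ds=8\varphi(D/T).\tag{7}$$
Substituting into (6) and using $n\le1/\lambda_{\min}$ proves part (a). ∎

Part (b) follows by showing that the buffer is rarely used at interior availabilities. The proof is in Appendix B.

## 4. Lower Bounds for Any Online Algorithm

In this section we use the *linear ladder*: $\lambda_i=1/n$, $r_i=i$ and $p_i(v)=1-v$. We take $c_1\ge T$ and define the surplus above type $i$ as
$$X_i=\sum_{k>i}(c_k-\Lambda_k).$$
In the next two theorems, $c_0>0$ is an absolute constant and $T\ge T_0(n)$.

**Theorem 3.** *Suppose $n\mathbb E[X_i]/T\in[1/8,3/8]$ for all $i<n$. These availabilities are $1/(8n)$-interior, and every policy with window $D$ has*
$$\mathrm{Reg}\ge c_0\big(n\log T+n^2\log(T/D)\big).$$

**Theorem 4.** *For every $D\le(1-1/n)T$, there are availabilities at which every policy with window $D$ has*
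$$\mathrm{Reg}\ge c_0\,n^2\varphi(D/T)\log T.$$

If $D>(1-1/n)T$, then $n^2\varphi(D/T)\le1$ by (1). Theorems 2–4 therefore prove every entry of Theorem 1.

**Corollary 1.** *Let $V_D(c)$ be the optimal expected revenue on the linear ladder with window $D$. For $T\ge T_0(n)$,*
$$\max_c\,[V_T(c)-V_1(c)]=\Theta(n^2\log^2T).$$

*Proof of Corollary 1.* For the upper bound, combine Proposition 1 with Theorem 2(a) at $D=1$. For the lower bound, combine Theorem 4 at $D=1$ with Theorem 2(a) at $D=T$. ∎

### 4.1. Regret Decomposition

Fix a policy and reference probabilities $a_1,\dots,a_{n-1}\in[0,3/8]$, with $a_n=0$. For type $i$, let $Y_i$, $\rho_i$, $Z_i$ and $s_i$ count acceptances, rejections, upgrades and unused units. Define
$$\Delta=\sum_i\rho_i+\sum_{k\ge2}s_k,\qquad Q_i=\sum_{\text{type }i}(v-a_i)^2,\qquad M_i=X_i-a_i\Lambda_i.$$

**Lemma 5.** *For $i<n$,*
$$\Big|\sum_{\text{type }i}(B-a_i)-M_i\Big|\le\Delta.\tag{8}$$
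*Moreover, let $\mathcal G$ be an event determined by $J$ on which $0\le X_i\le\Lambda_i$ and $\Lambda_i>0$ for all $i<n$. Then*
$$\mathrm{Reg}\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\frac\Delta4+\sum_{i<n}\Big(Q_i-\frac{M_i^2}{\Lambda_i}\Big)\Big)\Big].\tag{9}$$

*Proof of Lemma 5.* The occupancy of type $k$ is $Y_k-Z_k+Z_{k-1}=c_k-s_k$. Summing over $k>i$ gives
$$Z_i-a_iY_i=M_i+a_i\rho_i+\sum_{k>i}(\rho_k-s_k),$$
which proves (8).

Let $\mu_k=\sum_{j<k}(1-2a_j)$ and $w_i=i+a_i^2-\mu_i$. Then $\mu_1=0$, $\mu_k\ge1/4$ for $k\ge2$, and $w_i\ge1$. The identity $v(1-v)=a^2+(1-2a)v-(v-a)^2$ and the occupancy equations give
$$\mathbb E[W\mid J]=H-\mathbb E\Big[\sum_iw_i\rho_i+\sum_k\mu_ks_k+\sum_{i<n}Q_i\,\Big|\,J\Big],\tag{10}$$
where $H=\sum_k\mu_kc_k+\sum_iw_i\Lambda_i$. The same algebra applies to any feasible point of (HP).

On $\mathcal G$, the point $(x,z)=(\Lambda-X,X)$ is feasible and has value $H-\sum_{i<n}M_i^2/\Lambda_i$. Off $\mathcal G$, the conditional regret is nonnegative by Proposition 1. This proves (9). ∎

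The next lemma shows that corrections required at different time scales have additive costs.

**Lemma 6.** *Give each offer a random real weight $e$, and fix $N,S>0$. For $j=0,\dots,\ell-1$, let $O_j$ be a random set of offers and $\omega_j$ a random variable with $\mathbb E[\omega_j^2]\le1$. Suppose that $|O_j|\le4^jN$ whenever $\omega_j\ne0$, and that $\mathbb E[\omega_j\sum_{O_j}e]\ge2^jS$. Then*
$$\mathbb E\sum e^2\ge\frac{\ell S^2}{3N}.$$

*Proof of Lemma 6.* Let $w=\sum_j2^{-j}\omega_j\mathbf 1_{O_j}$. Then $\mathbb E\sum we\ge\ell S$ and $\mathbb E\sum w^2\le N\sum_{j,k}2^{-|j-k|}\le3\ell N$. Apply the Cauchy–Schwarz inequality. ∎

**Conventions.** From now on, $n$ is fixed and $T\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $n$, but are uniform in the policy, the window and the time scale.

We may assume $\mathrm{Reg}\le\log^3T$, since otherwise both bounds hold. We may also assume $D\ge\sqrt T$. Indeed, enlarging a smaller window to $\lceil\sqrt T\rceil$ keeps every policy admissible and changes the claimed bounds by a factor of at most three.

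Let $\sigma_i^2=i(n-i)/n^2$, so that $\sum_{i<n}\sigma_i^2\ge n/8$. Let $\mathcal E$ be the event that, for every $i$ and every integer $u\in[\sqrt T,T]$, the number of type $i$ requests in the last $u$ periods is within $u^{2/3}$ of $u/n$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)$ is smaller than any power of $1/T$.

Let $O_i(t)$ be the set of type $i$ offers made in the last $t$ periods. Their requests arrived in the last $t+D$ periods, so
$$|O_i(t)|\le(1+o(1))\min\{t+D,T\}/n\quad\text{on }\mathcal E.\tag{11}$$

### 4.2. Case 1: Interior Availabilities

*Proof of Theorem 3.* Take $a_i=n\mathbb E[X_i]/T$. Apply the algebra of (10) to (HP) at demand $\lambda T$. All loss terms vanish exactly when $z_i=a_iT/n$ and $x_i=(1-a_i)T/n$. This point is therefore the plan, which proves interiority.

Fix $i<n$. The variable $M_i$ is a sum of $T$ independent centered terms, one per period. Their common variance is
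$$\varsigma^2=\mathrm{Var}\big(\mathbf 1\{J_1>i\}+a_i\mathbf 1\{J_1=i\}\big)\ge(5/8)^2\sigma_i^2,$$
where the inequality follows by conditioning on whether $J_1>i$. In particular, $\mathbb E[\mathbf 1_{\mathcal E}M_i^2/\Lambda_i]=O(1)$. Since $\Delta$ and $Q_i$ are $O(T)$, inequality (9) with $\mathcal G=\mathcal E$ gives
$$\mathrm{Reg}\ge\mathbb E[\Delta]/4+\sum_{i<n}\mathbb E[Q_i]-O(1).\tag{12}$$
Thus $\mathbb E[\Delta]$ and $\mathbb E[Q_i]$ are $O(\log^3T)$.

Write $e=v-a_i$ for type $i$ offers. By (8),
$$\sum_{\text{type }i}e=M_i+\sum_{\text{type }i}(v-B)+\mathrm{err},\qquad|\mathrm{err}|\le\Delta.\tag{13}$$
Suppose $t\ge\sqrt T$ and $\Gamma$ is a sum of at most $t$ martingale differences bounded by one. Azuma's inequality gives
$$\mathbb E|\Gamma\cdot\mathrm{err}|\le\sqrt t\,\log T\;\mathbb E[\Delta]+o(1)=o(t).$$
We multiply (13) by two such variables and take expectations.

*Arrivals.* Let $\Gamma_t$ be the sum of the last $t$ terms of $M_i$. It is independent of the offers outside $O_i(t)$. It is also orthogonal to $\sum(v-B)$, which has mean zero given $J$. Hence
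$$\mathbb E\Big[\Gamma_t\sum_{O_i(t)}e\Big]=(1+o(1))\varsigma^2t.$$
Apply Lemma 6 at the scales $t=4^jD\le T$, with $\omega_j=\mathbf 1_{\mathcal E}\Gamma_t/(\varsigma\sqrt t)$. We can take $S=(1-o(1))\varsigma\sqrt D$ and, by (11), $N=(2+o(1))D/n$. This yields
$$\mathbb E[Q_i]\ge(1-o(1))\frac{n\varsigma^2}6\log_4\frac TD.\tag{14}$$

*Responses.* Number the type $i$ offers in the order they are made. For $\sqrt T\le t\le T/(2n)$, let $O'(t)$ contain those numbered above $\Lambda_i-t$. Then $\min\{t,\Lambda_i\}-\rho_i\le|O'(t)|\le t$.

Let $\Gamma'_t=\sum_{O'(t)}(v-B)$. Given $J$, the terms $v-B$ are martingale differences, so $\Gamma'_t$ is orthogonal to $M_i$ and to all terms from earlier offers. Hence
$$\mathbb E\Big[\Gamma'_t\sum_{O'(t)}e\Big]=\mathbb E\sum_{O'(t)}v(1-v)+o(t)\ge\frac t{10}.$$
The inequality uses $v(1-v)\ge7/64-|e|$ and $\mathbb E\sum_{O'(t)}|e|\le\sqrt{t\,\mathbb E[Q_i]}=o(t)$. Apply Lemma 6 at the scales $t=4^jN\le T/(2n)$, with $N=\lceil\sqrt T\rceil$, $\omega_j=\Gamma'_t/\sqrt t$ and $S=\sqrt N/10$. This yields
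$$\mathbb E[Q_i]\ge(1-o(1))\frac{\log_4T}{600}.\tag{15}$$

Average (14) and (15), sum over $i$, and substitute into (12). ∎

### 4.3. Case 2: Critical Availabilities

We now match the availability of each intermediate type to its expected demand, and place a small surplus at the top. Let $D\le(1-1/n)T$, and set
$$t_*=\lfloor(T-D)/2\rfloor,\qquad\alpha=\tfrac1{10}\sqrt{\log T},\qquad b=\alpha\sqrt{t_*}.$$
Note that $\sqrt T=o(b)$. Choose $c_1=T$ and $\sum_{k>i}c_k=\lceil(n-i)T/n+b\rceil$ for $1\le i<n$. Then $\mathbb E[X_i]\in[b,b+1)$.

Take $a_i=0$ and $\mathcal G=\mathcal E\cap\{\|\Lambda-\lambda T\|\le b\}$. Then $\mathbb P(\mathcal G)\to1$, and on $\mathcal G$ we have $0\le X_i\le2b+1\le\Lambda_i$. Furthermore,
$$\mathbb E[\mathbf 1_{\mathcal G}X_i^2/\Lambda_i]\le(1+o(1))\,nb^2/T.\tag{16}$$
Lemma 5 now gives $|Z_i-X_i|\le\Delta$ and $\mathbb E[\mathbf 1_{\mathcal G}\Delta]=O(\log^3T)$.

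Call type $i$ *central* if $\sigma_i\ge3/10$, that is, if $n/10\le i\le9n/10$. At least $n/2$ types are central. The next lemma shows that each of them must hold back upgrades at every time scale.

**Lemma 7.** *For central $i$ and integers $t\in[\sqrt T,t_*]$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{O_i(t)}v\Big]\ge(1-o(1))\,\alpha\sqrt t.$$

*Proof of Lemma 7.* Fix $\eta\in(0,1)$ and put $\gamma=(1-\eta)\alpha\sqrt t$. Both $\sqrt t$ and $T^{1/5}$ are $o(\gamma)$. Let $\hat X$ be the conditional mean of $X_i$ given the first $T-t$ arrivals. Let $\hat Z$ count the type $i$ upgrades in those periods.

Define a measure $\mathbb P'$ by changing the last $t$ arrivals. In each, raise the total probability of the types above $i$ by $\gamma/t$, keeping the distribution uniform within $\{1,\dots,i\}$ and within $\{i+1,\dots,n\}$. The likelihood ratio has second moment
$$\Big(1+\frac{\gamma^2}{t^2\sigma_i^2}\Big)^t\le e^{\alpha^2/\sigma_i^2}\le T^{1/9}.$$
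The event $\mathcal A=\mathcal E^c\cup(\mathcal G\cap\{\Delta>T^{1/5}\})$ has $\mathbb P(\mathcal A)\le T^{-1/6}$ for large $T$, by Markov's inequality. By Cauchy–Schwarz, $\mathbb P'(\mathcal A)\le T^{-1/36}$.

Under $\mathbb P'$, the mean of each partial sum of $\Lambda$ moves by at most $\gamma\le(1-\eta)b$, and its standard deviation is $o(b)$. Hence $\|\Lambda-\lambda T\|\le b$ with $\mathbb P'$-probability $1-o(1)$. Outside $\mathcal A$, this implies $\Delta\le T^{1/5}$. Also, $X_i-\hat X$ has mean $-\gamma$ and variance at most $t$ under $\mathbb P'$. So with $\mathbb P'$-probability $1-o(1)$,
$$\hat Z\le Z_i\le X_i+\Delta\le\hat X-(1-o(1))\gamma.$$

The pair $(\hat X,\hat Z)$ has the same law under both measures. Therefore $\hat Z\le\hat X-(1-o(1))\gamma$ also holds with $\mathbb P$-probability $1-o(1)$. Under $\mathbb P$, with probability $1-o(1)$, we further have $\mathcal G$, $\Delta\le T^{1/5}$ and $X_i\ge\hat X-o(\gamma)$. On these events,
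$$Z_i-\hat Z\ge X_i-\Delta-\hat Z\ge(1-o(1))\gamma.$$
Finally, $Z_i-\hat Z\ge0$ always, and $\mathbb E[\mathbf 1_{\mathcal G}(Z_i-\hat Z)]=\mathbb E[\mathbf 1_{\mathcal G}\sum_{O_i(t)}v]$. Since $\eta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 4.* Write $x=D/T$ and $F_i=\mathbb E[\mathbf 1_{\mathcal G}(Q_i-X_i^2/\Lambda_i)]$. By (9), $\mathrm{Reg}\ge\sum_{i<n}F_i$.

For every $i<n$, we have $Z_i\ge X_i-\Delta\ge(1-o(1))b$ with probability $1-o(1)$. Thus $\mathbb E[\mathbf 1_{\mathcal G}\sum_{O_i(T)}v]\ge(1-o(1))b$. Cauchy–Schwarz and (11) give $\mathbb E[\mathbf 1_{\mathcal G}Q_i]\ge(1-o(1))nb^2/T$. By (16), $F_i\ge-o(\log T)$.

For central $i$, we improve this in two ranges of $x$.

*Long windows: $x>10^{-4}$.* Use Lemma 7 at $t=t_*$, together with Cauchy–Schwarz, (11) and (16):
$$F_i\ge nb^2\Big(\frac1{t_*+D}-\frac1T\Big)-o(\log T)\ge\frac{n\alpha^2(1-x)^2}4-o(\log T).$$
By (1), $(1-x)^2\ge\varphi(x)/5000$.

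*Short windows: $x\le10^{-4}$.* The number $\ell$ of scales $4^jD\le t_*$ is at least $\log_4(1/(3x))$. Hence $\ell\ge6$ and $\ell\ge\varphi(x)/2$. Apply Lemma 6 to the sets $O_i(4^jD)$, with $e=v\mathbf 1_{\mathcal G}$ and $\omega_j=\mathbf 1_{\mathcal G}$. By Lemma 7 and (11), we can take $S=(1-o(1))\alpha\sqrt D$ and $N=(2+o(1))D/n$. Since $b^2/T\le\alpha^2/2$,
$$F_i\ge n\alpha^2\Big((1-o(1))\frac\ell6-\frac12\Big)\ge\frac{n\alpha^2\ell}{13}.$$

In both ranges, $F_i\ge n\varphi(x)\log T/C-o(\log T)$ for every central $i$. Summing over all types gives
$$\mathrm{Reg}\ge\frac{n^2\varphi(x)\log T}{2C}-o(\log T).$$
The error term is absorbed because $n^2\varphi(x)\ge1/2$ by (1). ∎

## 5. Conclusion

We determined how the regret of online upgrading depends on when offers are made. At check-in, the losses of adjacent pairs add up to $n\log T$. At booking, demand uncertainty passes through chains of irreversible upgrades, and the worst-case regret is the square of that quantity. Closing the gap requires a window that covers almost the whole horizon.

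Several questions remain. Our bounds match when $T$ is large relative to $n$, and we have not optimized that threshold. We also assumed that willingness to pay does not depend on timing. If it declines after booking, the decline must be weighed against the gains computed here. Finally, Lemma 1 relies on upgrades moving one step at a time, and we leave open whether a similar bound holds for richer upgrade menus.

## Online Appendix

### A. Supplementary Materials for Section 3.1

*Proof of Lemma 1.* We replace (HP) by an exact supermodular relaxation. We then use a lattice comparison in the style of Topkis (1978) and Granot and Veinott (1985).

*Part 1: an exact relaxation.* The feasible vectors $z$ form the box $0\le z_i\le\min\{d_i,c_{i+1}\}$, $1\le i<n$. Given $z$, monotonicity of $h_i$ makes it optimal to take
$$x_i=\min\{d_i-z_i,\ c_i-z_{i-1}\},\qquad y_i:=x_i+z_i=\min\{d_i,\ c_i+z_i-z_{i-1}\}.\tag{17}$$

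Define $U_i(\zeta;d_i)=wR_i(\zeta/w)$ with $w=\min\{d_i,c_i+\zeta\}$, and set $U_i=0$ if $w=0$. For $0<\zeta<d_i$,
$$U_i'(\zeta;d_i)=\begin{cases}A_i(\zeta/w),&\zeta<d_i-c_i,\\R_i'(\zeta/w),&\zeta>d_i-c_i.\end{cases}\tag{18}$$
By (2) and concavity, $A_i$ and $R_i'$ are nonincreasing, and $R_i'\le A_i\le r_{i+1}-r_i$. Let
$$G_d(z)=\sum_{i<n}U_i(z_i;d_i)+\sum_{i\le n}r_i\min\{d_i,\ c_i+z_i-z_{i-1}\}.$$

The function $y\mapsto yR_i(z_i/y)$ is nondecreasing by (2). Hence $G_d(z)$ is at least the objective of (HP) at (17). Equality holds if, for every $i$, either $y_i=d_i$ or $z_{i-1}=0$.

Each term of $G_d$ depends on one coordinate or is a concave function of a difference of two. So $G_d$ is continuous and supermodular, and it has a coordinatewise least maximizer $z(d)$.

Suppose this maximizer had $y_i<d_i$ and $z_{i-1}>0$. Lower $z_{i-1}$ slightly. The $i$-th price term gains at rate $r_i$. The $(i-1)$-th price term loses at rate at most $r_{i-1}$, and $U_{i-1}$ loses at rate at most $r_i-r_{i-1}$. We obtain a smaller maximizer, which is a contradiction. Thus $z(d)$, with $x(d)$ given by (17), is optimal in (HP).

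*Part 2: comparison.* Let $\delta=d'-d$, $\varepsilon=\|\delta\|$, $z=z(d)$ and $z'=z(d')$. For $0\le i\le n$, put
$$g_i=3\varepsilon+\delta_1+\dots+\delta_i.$$
Then $2\varepsilon\le g_i\le4\varepsilon$. For $i\ge1$, we also have $g_i-g_{i-1}=\delta_i$ and $|\delta_i|\le2\varepsilon\le g_i$. Define
$$\tilde z=z'-g,\qquad z^+=z\vee\tilde z,\qquad z^-=(z\wedge\tilde z)+g.$$
The vector $z^+$ lies in the box for $d$, and $z^-=(z+g)\wedge z'$ lies in the box for $d'$. Both vanish at indices $0$ and $n$. We claim that
$$G_d(z^+)+G_{d'}(z^-)\ge G_d(z)+G_{d'}(z').\tag{19}$$

For the price terms, let $\psi_i(u)=r_i\min\{0,\ c_i-d_i+u_i-u_{i-1}\}$. The $i$-th price term of $G_d(u)$ is $r_id_i+\psi_i(u)$, and that of $G_{d'}(u+g)$ is $r_id_i'+\psi_i(u)$. Their part of (19) is the supermodularity of $\psi_i$ at $z$ and $\tilde z$.

For the fee terms, only indices with $\tilde z_i>z_i$ matter. It suffices to show that
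$$U_i'(\zeta+g_i;d_i')\le U_i'(\zeta;d_i)\quad\text{for almost every }\zeta\in(z_i,\tilde z_i).$$
The argument in (18) is $\zeta/w=\max\{\zeta/d_i,\ \zeta/(c_i+\zeta)\}$. Since $g_i\ge|\delta_i|$, it does not decrease when $(\zeta,d_i)$ is replaced by $(\zeta+g_i,d_i')$. Also, $\zeta>d_i-c_i$ implies $\zeta+g_i>d_i'-c_i$, so the formula in (18) can only switch from $A_i$ to the smaller function $R_i'$. This proves (19).

Since $z$ maximizes $G_d$, inequality (19) shows that $z^-$ maximizes $G_{d'}$. Minimality of $z'$ gives $z'\le z^-\le z+g$. By symmetry, $|z_i-z_i'|\le4\varepsilon$. Then (17) gives $|x_i(d)-x_i(d')|\le6\varepsilon$. ∎

### B. Supplementary Materials for Section 3.2

*Proof of Theorem 2(b).* We bound the last term of (6) for a fixed $i<n$. Call an offer *rounded* if it is made while booking is open and has $v\in\{0,1\}$. Offers made after closing contribute nothing.

*Offers that are not rounded.* Let $E_s=\max_{u\le s}\|d^u-d^s\|$. By (4), (5) and Lemma 1, such an offer has
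$$|v-\nu|\le\frac{4(6E_{t'}+1)}{\lambda_it}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical distribution function of $s$ i.i.d. samples deviates from the true one by more than $\epsilon$, in supremum norm, with probability at most $2e^{-2s\epsilon^2}$. Hence $\mathbb E\|d^0-d^s\|^2\le s$, and Doob's inequality gives $\mathbb E[E_s^2]\le4s$.

The variable $E_{t'}$ depends only on the last $t'$ arrivals, so it is independent of the request that arrives at time $t\ge t'$. By (7), these offers contribute at most $C\varphi(D/T)/\lambda_i$.

*Rounded offers.* We may assume $\beta_T\le\eta T/2$, since bounded horizons are absorbed into $K$. Condition on $J$, and write $\nu_m$ for the value of $\nu$ when the residual targets sum to $m$. Since $\|d^\tau-d^T\|\le\theta_T$, Lemma 1 shows that the initial value of $\nu$ lies in $[\eta/2,1-\eta/2]$.

Put $\varepsilon_m=2\beta_{4m/\lambda_i}/m$, which is of order $\sqrt{\log m/m}$. By (4) and the proof of Lemma 4, every offer has $|v-\nu_m|\le\varepsilon_m$. In particular, a rounded offer has $\min\{\nu_m,1-\nu_m\}\le\varepsilon_m$. Now
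$$\nu_{k-1}-\nu_k=\frac{\nu_k-v}{k-1}+\frac{v-B}{k-1}.$$
Summed over $k>m$, the first terms are at most $\sum_{k>m}\varepsilon_k/(k-1)$ in absolute value, which tends to zero as $m\to\infty$. The second terms form a martingale with variance at most $2/m$.

Choose $m_0$, depending only on $\eta$ and $\lambda$, so that $\varepsilon_m+\sum_{k>m}\varepsilon_k/(k-1)\le\eta/4$ for all $m\ge m_0$. By Chebyshev's inequality, the offer at such an $m$ is rounded with probability at most $32/(\eta^2m)$. Rounded offers therefore contribute at most
$$m_0+\frac{32}{\eta^2}\sum_{m\ge m_0}\frac{\varepsilon_m^2}m<\infty,$$
independently of $T$ and $D$. Substituting both bounds into (6) completes the proof. ∎
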